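\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Xcal}{{\mathcal X}}
\newcommand{\Rcal}{{\mathcal R}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\VC}{\mathrm{VCdim}}
\newcommand{\Ldim}{\mathrm{Ldim}}
\newcommand{\Dis}{\mathrm{Dis}}
\newcommand{\Loss}{\mathrm{Loss}}

\title{Notes on the Optimal Rates of Prediction with Abstention under Adaptive Injections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In sequential prediction with abstention, a learner labels a stream of instances drawn from an unknown distribution, into which an adaptive adversary injects instances of its own. The learner pays for every mistake, and for every abstention on an instance that was not injected. The model is due to Goel, Hanneke, Moran and Shetty \cite{GHMS}, and lies between statistical and online learning.

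Classes of VC dimension 1 are trees \cite{BD}, and this is known to give them loss $\tilde O(\sqrt T)$ over $T$ rounds. The optimal rate has been open for some of the most basic other classes. For half-planes, the best known bound is $\tilde O(T^{2/3})$.

This note contains two results. The first concerns classes of VC dimension $d$. It gives loss $O(\sqrt{dT})$, plus a term polylogarithmic in $T$, whenever the regions left undecided by $d$ examples form a class of finite VC dimension. This covers halfspaces, polynomial threshold functions and neural networks of any fixed architecture. For halfspaces in $\R^p$, $p\ge2$, the optimal loss is $\Theta(\sqrt{pT})$ once $T\ge p^6$.

The second result finds the rate of every one of these classes. The optimal loss is bounded, or $\Theta(\log T)$, or $\Theta(\sqrt T)$, according to which trees the class realizes. The first two rates are characterized for all concept classes, and no class has a rate strictly between $\log T$ and $\sqrt T$.
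\end{abstract}

\section{Preliminaries: Prediction with abstention}

Throughout, $H$ is a class of at least two functions from a domain $\Xcal$ to $\{0,1\}$, and functions are identified with subsets of $\Xcal$. A \emph{sample} is a finite list of \emph{examples} $(x,y)\in\Xcal\times\{0,1\}$, and $+$ denotes concatenation. A sample is \emph{realizable} if some $h\in H$ agrees with all of it. The VC dimension, $\VC(H)$, is the supremum of the sizes of finite sets all of whose labelings are realizable \cite{VC}. By Sauer's lemma, a class of VC dimension $v$ has at most $(n+1)^v$ traces on $n$ points.

\begin{definition}[\cite{GHMS}]
An adversary fixes a target $h\in H$ and a distribution $D$ over $\Xcal$. The learner knows only $H$ and the horizon $T\ge2$. Each round $t=1,\ldots,T$ goes as follows.
\begin{itemize}
\item Knowing the entire past, the adversary secretly decides whether the round is \emph{clean}. If it is, $x_t$ is a fresh draw from $D$. Otherwise the adversary \emph{injects} any $x_t$ it likes.
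\item The learner sees $x_t$ and either predicts a label or abstains. It is then told $y_t=h(x_t)$.
\end{itemize}
The \emph{loss} is the number of mistakes in all rounds plus the number of abstentions in clean rounds. We write $\Loss_T(H)$ for the infimum, over randomized learners, of the worst-case expected loss.
\end{definition}

We take $D$ to be countably supported. The proofs apply unchanged to other distributions provided that the events they involve are measurable; see \cite[Section 3]{BD} for why VC arguments need such a proviso.

If $D$ is known, loss $O(d^2\log T)$ is possible for every class of VC dimension $d$ \cite{GHMS}. The problem of what is possible for unknown $D$ goes back to the same paper, which obtains $\tilde O(\sqrt T)$ for classes of VC dimension 1 and for axis-aligned rectangles. Edelman and Goel \cite{EG} proved a lower bound of $\Omega(\sqrt T)$ for a particular class of VC dimension 1. They also proved upper bounds of $\tilde O(T^{1-1/k})$ for classes of inference dimension $k$ and $\tilde O(T^{2/3})$ for half-planes. Yu and Blanchard \cite{YB} obtained sublinear loss for all VC classes when the adversary is oblivious. Against adaptive adversaries they did so for classes of finite \emph{reduction dimension}, which include halfspaces, with an exponent larger than $1/2$. To our knowledge, the optimal exponent has not been determined for halfspaces in any dimension $p\ge2$.

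We recall the structure theorem of Ben-David \cite{BD}. Let $\VC(H)=1$ and fix $f\in H$. Represent each $h\in H$ by the set $h_f=\{x:h(x)\ne f(x)\}$, and put $x\preceq x'$ if every $h_f$ that contains $x'$ contains $x$. Discard the points on which all of $H$ agrees, and identify equivalent points. Then $\preceq$ is a tree order, meaning that the predecessors of each point are linearly ordered, and every $h_f$ is a chain. (Two incomparable points of $h_f$ would be shattered.)

We note two features of this theorem. The class is described through a relation that records only which labelings of \emph{two} points are possible, and this relation is itself simple. In dimension $d$, the corresponding relation is on $d+1$ points. The next definition says what we need from it.

\begin{definition}
For a sample $A$, let
\[
\Dis(A)=\{x: \text{both } A+(x,0) \text{ and } A+(x,1) \text{ are realizable}\}.
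\]
If $\VC(H)=d<\infty$, the \emph{derived class} of $H$ is
\[
H'=\{\Dis(A): A \text{ has at most } d \text{ examples}\}.
\]
We call $H$ \emph{tame} if both $\VC(H)$ and $\VC(H')$ are finite.
\end{definition}

\begin{claim}\label{claim_one}
If $\VC(H)=1$, then $\VC(H')\le3$.
\end{claim}

\begin{proof}
Discarding and identifying points as above does not change $\VC(H')$. In the tree order,
\[
\Dis((a,1-f(a)))=\{x:a\prec x\},\qquad
\Dis((a,f(a)))=\Xcal\setminus\{x:a\preceq x\}.
\]
So each member of $H'$ is $\emptyset$, $\Xcal$, a cone, or the complement of a cone. Two cones of a tree order are nested or disjoint. Hence any two members of $H'$ leave one of the four regions of their Venn diagram empty. No two of them can have traces $\{x_1,x_2\}$ and $\{x_1,x_3\}$ on four points $x_1,\ldots,x_4$.
\end{proof}

A first-order structure is called NIP if each of its formulas $\varphi(x;c)$ defines a class of finite VC dimension as the parameters $c$ vary. Every o-minimal structure is NIP \cite{Laskowski}, and the real field with exponentiation is o-minimal \cite{Wilkie}.

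\begin{claim}\label{claim_nip}
Every class defined by a formula in an NIP structure is tame.
\end{claim}

\begin{proof}
Fix the length of $A$ and its labels. Then ``$x\in\Dis(A)$'' is a first-order formula in $x$, with the instances of $A$ as parameters. So $H'$ is a finite union of classes of finite VC dimension.
\end{proof}

In particular, the following classes over $\R^p$ are tame: halfspaces, intersections of $k$ halfspaces, polynomial threshold functions of a given degree, and neural networks of a given architecture with ReLU, sigmoid or softmax units.

\section{A $\sqrt T$ bound for tame classes}\label{sec_upper}

In this section we show that every tame class can be learned with loss $O(\sqrt T)$. Let $d=\VC(H)$. Like the tree order, our learner consults $H$ only about $d+1$ points at a time.

\begin{definition}
A sample is \emph{coherent} if each of its subsamples of at most $d+1$ examples is realizable. For a tuple $B$ of instances and a labeling $\sigma$ of its entries, let $B^\sigma$ be the resulting sample. We say that $B$ is \emph{free over} a sample $M$ if $M+B^\sigma$ is coherent for every $\sigma$. Let
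\[
R(M,B)=\{x\in\Xcal:(B,x)\text{ is free over }M\}.
\]
\end{definition}

\begin{claim}\label{claim_free}
\begin{enumerate}
\item The empty tuple is free over every realizable sample. If $B$ is free over $M$, it has at most $d$ entries and they are distinct. Deleting entries of $B$ or examples of $M$ preserves freeness.
\item $(B,x)$ is free over $M$ if and only if $B$ is free over both $M+(x,0)$ and $M+(x,1)$.
\item If $B$ is not free over $M$, then $R(M,B)=\emptyset$. Otherwise $R(M,B)=\bigcap_A\Dis(A)$, where $A$ ranges over the subsamples of size at most $d$ of the samples $M+B^\sigma$.
\end{enumerate}
\end{claim}

\begin{proof}
Realizable samples are coherent, and so are subsamples of coherent samples. A repeated entry can be given two different labels, and any $d+1$ distinct points have a labeling that is not realizable. This proves 1. Part 2 restates the definition. For 3, suppose that $B$ is free over $M$. A subsample of $M+B^\sigma+(x,y)$ of size at most $d+1$ either omits the last example, and is then realizable, or has the form $A+(x,y)$.
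\end{proof}

Fix a parameter $\lambda\in(0,1]$, and let $K=\lceil 8d\ln(T+1)\rceil$. In round $t$, every earlier round $s$ has the weight
\[
w_t(s)=\min\{1,\ \lambda e^{\lambda(t-s)/d}\}.
\]
For $I\subseteq\{1,\ldots,t-1\}$, let $w_t(I)=\prod_{s\in I}w_t(s)$ and $x_I=(x_s)_{s\in I}$. For a sample $M$, define
\[
\Phi_t(M)=\sum_{\substack{I\subseteq\{1,\ldots,t-1\}\\ x_I\text{ free over }M}}w_t(I).
\]
The learner is deterministic.

\begin{quote}
Keep a sample $M_t$, the \emph{memory}, which is initially empty. In round $t$, if some label $y$ satisfies
\[
\Phi_t(M_t+(x_t,y))\le\tfrac34\,\Phi_t(M_t),
\]
take the smallest such $y$ and predict $1-y$. Otherwise abstain. After a mistake, append $(x_t,y_t)$ to the memory, and erase the memory if it now holds $K$ examples. In all other rounds leave the memory unchanged.
\end{quote}

Measuring progress by shattered sets is the method of \cite{GHMS} for a known distribution, and sums over small subsets of the history are the potentials of \cite{EG}. The use of uniform convergence over classes cut out by a few examples, as a defense against adaptivity, is from \cite{YB}. What we add is the replacement of realizability by coherence, the weights that grow with age, and the erasure of the memory. The weights keep logarithmic factors out of the leading term. Coherence and erasure keep the region of abstention simple, however many instances have been injected.

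\begin{theorem}\label{thm_upper}
Let $H$ be tame, with $\VC(H)=d$. Against every adversary, the above learner makes at most $16\lambda T$ mistakes, and its expected number of abstentions in clean rounds is at most $10d/\lambda+O(\log^{d+2}T)$. Consequently,
\[
\Loss_T(H)\le 26\sqrt{dT}+O(\log^{d+2}T).
\]
The implied constants depend only on $d$ and $\VC(H')$.
\end{theorem}

\begin{proof}
Let $\Rcal$ be the family of all sets $R(M,B)$ in which $M$ has fewer than $K$ examples and $B$ has at most $d$ entries. Let $\Pi$ be the largest number of traces of $\Rcal$ on a set of at most $T$ points, and put
\begin{equation}\label{eq_gamma}
\Gamma=2+\bigl(8d+16\ln(4\Pi T)\bigr)(1+\ln T).
\end{equation}
Lemmas \ref{lem_mistakes} and \ref{lem_abstain} below bound the mistakes by $16\lambda T$ and the expected clean abstentions by $10d/\lambda+\Gamma$.

It remains to estimate $\Pi$. In Claim \ref{claim_free}(3), each $A$ consists of at most $d$ out of at most $K-1+2d$ examples. So every nonempty member of $\Rcal$ is an intersection of at most $(K+2d)^d$ members of $H'$. With $v=\VC(H')$, Sauer's lemma gives
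\[
\Pi\le 1+(T+1)^{v(K+2d)^d}.
\]
Hence $\Gamma=O(\log^{d+2}T)$. The bound on $\Loss_T(H)$ is trivial for $T<d$, and otherwise follows by taking $\lambda=\sqrt{d/T}$.
\end{proof}

The two lemmas hold for every class of VC dimension $d$.

\begin{lemma}\label{lem_mistakes}
On any sequence labeled by a member of $H$, the learner makes at most $16\lambda T$ mistakes.
\end{lemma}

\begin{proof}
Let $M$ be realizable and $t\le T+1$. The empty set contributes $1$ to $\Phi_t(M)$, only sets of size at most $d$ contribute, and all weights are at most $1$. So
\begin{equation}\label{eq_range}
1\le\Phi_t(M)\le(T+1)^d.
\end{equation}

Next we compare consecutive rounds. Let $I\subseteq\{1,\ldots,t\}$, with $x_I$ free over $M$. Each weight grows by a factor of at most $e^{\lambda/d}$ in one round. If $t\notin I$, this gives $w_{t+1}(I)\le e^\lambda w_t(I)$. Otherwise $J=I\setminus\{t\}$ has at most $d-1$ elements, $x_J$ is free over $M$, and $w_{t+1}(I)\le\lambda e^\lambda w_t(J)$. Summing,
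\begin{equation}\label{eq_growth}
\Phi_{t+1}(M)\le(1+\lambda)e^\lambda\,\Phi_t(M)\le e^{2\lambda}\,\Phi_t(M).
\end{equation}

Now follow the quantity $\ln\Phi_t(M_t)$. It starts at $0$ and, by \eqref{eq_range}, is never negative. By the prediction rule, appending a mistake to the memory lowers it by at least $\ln(4/3)>1/4$. By \eqref{eq_range}, erasing the memory raises it by at most $d\ln(T+1)\le K/8$. By \eqref{eq_growth}, passing to the next round raises it by at most $2\lambda$. If there are $m$ mistakes, there are at most $m/K$ erasures. Therefore $0\le2\lambda T-m/4+m/8$.
\end{proof}

\begin{lemma}\label{lem_abstain}
Against every adversary, the expected number of abstentions in clean rounds is at most $10d/\lambda+\Gamma$.
\end{lemma}

\begin{proof}
Define a convex combination of indicators of members of $\Rcal$ by
\[
g_t(x)=\sum_{\substack{I\subseteq\{1,\ldots,t-1\}\\ x_I\text{ free over }M_t}}
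\frac{w_t(I)}{\Phi_t(M_t)}\ \mathbf 1[x\in R(M_t,x_I)].
\]
This function is determined before round $t$. We show that it is large wherever the learner would abstain, that it is small on past instances, and that it therefore has small mean under $D$.

\medskip\noindent\textbf{Where the learner abstains:}
By Claim \ref{claim_free}, a set $I$ that is counted in $\Phi_t(M_t+(x,0))$ or in $\Phi_t(M_t+(x,1))$ is counted in $\Phi_t(M_t)$. It is counted in both exactly when $x\in R(M_t,x_I)$. As in Pajor's proof of Sauer's lemma \cite{Pajor}, it follows that
\[
\Phi_t(M_t+(x,0))+\Phi_t(M_t+(x,1))\le(1+g_t(x))\,\Phi_t(M_t).
\]
So the learner abstains only if $g_t(x_t)>1/2$.

\medskip\noindent\textbf{Past instances:}
For $s<t$, we have $x_s\in R(M_t,x_I)$ exactly when $s\notin I$ and $x_{I\cup\{s\}}$ is free over $M_t$. Thus
\begin{equation}\label{eq_past}
\sum_{s<t}w_t(s)\,g_t(x_s)
=\frac1{\Phi_t(M_t)}\sum_{J:\ x_J\text{ free over }M_t}|J|\,w_t(J)\le d.
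\end{equation}

\medskip\noindent\textbf{Fresh instances:}
Draw $z_1,z_2,\ldots$ independently from $D$, and let the $n$-th clean round present $z_n$. We use the relative deviation bound of Vapnik and Chervonenkis, in the form proved in \cite{AST}. If a family has at most $\Pi$ traces on any $2r$ points, and $D_r$ is the empirical distribution of $z_1,\ldots,z_r$, then for every $\eta>0$
\[
\Pr\bigl[\exists R:\ D(R)-D_r(R)>\eta\sqrt{D(R)}\bigr]\le4\Pi e^{-\eta^2r/4}.
\]
Let $1\le r\le T/2$, $c=4\ln(4\Pi T)$ and $\eta^2=c/r$. Since $\eta\sqrt{D(R)}\le(\eta^2+D(R))/2$, with probability at least $1-1/T$ we have
\begin{equation}\label{eq_uniform}
D(R)\le2D_r(R)+c/r\qquad\text{for all }R\in\Rcal.
\end{equation}
This event depends only on $z_1,\ldots,z_r$.

Fix $n\le T$ such that $r=\lfloor n/2\rfloor$ is at least $d/\lambda$. Suppose that the $n$-th clean round takes place, at time $t$. Each of the first $r$ clean rounds $s$ has $t-s\ge n-r\ge r$, so its weight is at least $\min\{1,\lambda e^{\lambda r/d}\}$. By \eqref{eq_past},
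\[
\sum_{i\le r}g_t(z_i)\le d+\frac d\lambda\,e^{-\lambda r/d}\le d+re^{-\lambda r/d}.
\]
Inequality \eqref{eq_uniform} is preserved by convex combinations. Whenever it holds, therefore,
\[
\E_{x\sim D}[g_t(x)]\le\frac{2d+c}{r}+2e^{-\lambda r/d},
\]
no matter what the adversary has injected. The instance $z_n$ is independent of everything that precedes its presentation. By Markov's inequality, the probability that the $n$-th clean round takes place and the learner abstains in it is at most
\[
\frac1T+\frac{4d+2c}{r}+4e^{-\lambda r/d}.
\]
Each $r$ arises from at most two values of $n$, and $\sum_{r\ge1}e^{-\lambda r/d}\le d/\lambda$. So these probabilities sum to at most $1+(8d+4c)(1+\ln T)+8d/\lambda$. There are at most $2d/\lambda+1$ values of $n$ with $\lfloor n/2\rfloor<d/\lambda$. Adding $1$ for each of them gives the lemma.
\end{proof}

By Claim \ref{claim_one}, every class of VC dimension 1 has loss $O(\sqrt T)$, with a universal constant. This closes the logarithmic gap between \cite{GHMS} and \cite{EG}.

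\subsection{The lower order term for halfspaces}

Let $H_p$ be the class of halfspaces $x\mapsto\mathbf 1[\langle a,x\rangle+a_0\ge0]$ over $\R^p$. Its VC dimension is $d=p+1$. Counting traces directly makes the lower order term polynomial in $p$.

\begin{claim}\label{claim_halfspaces}
For $T\ge p+1$, we have $\Loss_T(H_p)\le26\sqrt{(p+1)T}+O(p^3\log^3T)$, with a universal implied constant.
\end{claim}

\begin{proof}
By \eqref{eq_gamma} and the two lemmas, it is enough to show that $\ln\Pi=O(p^3\log^2T)$. We use two standard facts. First, the signs of all the minors of a real matrix determine its oriented matroid, and hence which sign vectors occur in its row space \cite[Chapter 3]{OM}. Second, $s$ real polynomials of degree at most $d$ in $n\le s$ variables take at most $(8eds/n)^n$ sign patterns in $\{-,0,+\}^s$ (Warren's theorem, as stated in \cite{GJ}).

Fix a set $U$ of at most $T$ points. Fix also the lengths of $M$ and $B$ and the labels in $M$, for which there are at most $2^K(d+1)$ choices. The instances of $M$ and $B$ are described by at most $n=p(K+d)$ real variables. For $u\in U$, form the matrix whose columns are the vectors $(x,1)\in\R^d$, where $x$ is $u$ or one of these instances. By the first fact, the signs of its minors determine which labelings of which of these points are realizable. So they determine whether $u\in R(M,B)$.

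Over all $u\in U$ there are at most $s=T\,2^d(K+d+1)^d$ minors. Each has degree at most $d$, and $s\ge n$. By the second fact, $\Pi\le2^K(d+1)(8eds)^n$. Finally, $n=O(p^2\log T)$ and $\ln(8eds)=O(p\log T)$.
\end{proof}

\section{Tame classes have only three possible rates}

\subsection{More preliminaries}

\noindent\textbf{Littlestone dimension:}
We need two facts about the Littlestone dimension $\Ldim(H)$. If it is finite, some learner never abstains and makes at most $\Ldim(H)$ mistakes on every realizable sequence \cite{Littlestone}. If it is infinite, then for every $n$ there are points $a_1,\ldots,a_n$ and hypotheses $h_1,\ldots,h_n\in H$ such that $h_j(a_i)=1$ exactly when $i\le j$. The second fact is due to Shelah; see \cite{ALMM}.

\medskip\noindent\textbf{Trees realized by a class:}
In the $f$-representation, a member of a class of VC dimension 1 is a branch of a tree. The next definition asks an arbitrary class to look like this along each branch and on the nodes next to it. Write $[b]=\{1,\ldots,b\}$.

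\begin{definition}
A \emph{tree of width $b\ge2$ and depth $k$} assigns an example $(x_u,f_u)$ to every nonempty sequence $u$ over $[b]$ of length at most $k$. A hypothesis $h$ \emph{follows} a branch $\theta\in[b]^k$ if, for all $j\in[k]$ and $i\in[b]$, the node $u=(\theta_1,\ldots,\theta_{j-1},i)$ satisfies
\[
h(x_u)\ne f_u\quad\Longleftrightarrow\quad i=\theta_j.
\]
A class \emph{realizes} the tree if every branch is followed by one of its members. It realizes $q$ trees \emph{jointly} if, for every choice of one branch in each, a single member follows all $q$ branches.
\end{definition}

A tree of depth $0$ is realized by every nonempty class. Realized trees of depth 1 are essentially the stars of Hanneke and Yang \cite{HY}. Stars have been combined with trees before, in universal active learning \cite{HKMV} and in sequential covering \cite{WHGS}.

\subsection{The classification}

\begin{theorem}\label{thm_three}
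Every class $H$ falls under exactly one of the following cases.
\begin{enumerate}
\item $\Ldim(H)<\infty$. Then $\Loss_T(H)=O(1)$.
\item $\Ldim(H)=\infty$, but for some $b$ and $k$ the class realizes no tree of width $b$ and depth $k$. Then $\Loss_T(H)=\Theta(\log T)$.
\item $H$ realizes trees of every width and depth. Then $\Loss_T(H)\ge\sqrt T/24$. If, in addition, $H$ is contained in a tame class, then $\Loss_T(H)=\Theta(\sqrt T)$.
\end{enumerate}
The implied constants may depend on $H$.
\end{theorem}

\begin{proof}
Case 1 is Littlestone's bound. Case 2 follows from Lemmas \ref{lem_logupper} and \ref{lem_loglower}. In case 3, the lower bound is Lemma \ref{lem_lower} with $q=1$, and the upper bound is Theorem \ref{thm_upper} applied to the tame class. The cases are exhaustive, and they are disjoint because their conclusions are incompatible.
\end{proof}

\begin{lemma}\label{lem_logupper}
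If $H$ realizes no tree of width $b$ and depth $k$, then $\Loss_T(H)\le kb(1+\ln T)$.
\end{lemma}

\begin{proof}
Let the \emph{rank} of $V\subseteq H$ be the largest depth of a tree of width $b$ that $V$ realizes, and $-1$ if $V$ is empty. Rank is monotone under inclusion. It is at most $k-1$, since a truncation of a realized tree is realized.

Let $V_t$ be the set of hypotheses that agree with all examples before round $t$. If for some $y$ the class $\{g\in V_t:g(x_t)=y\}$ has smaller rank than $V_t$, predict $1-y$. Otherwise abstain. As in Littlestone's algorithm, each mistake lowers the rank of $V_t$, so there are fewer than $k$ mistakes.

Fix $r\in\{0,\ldots,k-1\}$. Condition on the history up to the start of the first round in which $V_t$ has rank $r$, if there is one, and call this class $W$. The subsequent clean instances $z_1,z_2,\ldots$ are independent draws from $D$. Given $z_1,\ldots,z_n$, let $W_i$ consist of the members of $W$ that differ from the target $h$ at $z_i$ and agree with it at $z_j$ for all other $j\le n$. Call $i$ \emph{critical} if $W_i$ has rank at least $r$.

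Fewer than $b$ indices are critical. Otherwise, place the examples $(z_i,h(z_i))$ of $b$ critical indices on the first level of a tree, and attach to each a tree of depth $r$ realized by the corresponding $W_i$. This gives a tree of depth $r+1$ realized by $W$, which is impossible. By exchangeability, the index $n$ is critical with probability at most $(b-1)/n$.

Suppose that the learner abstains on $z_n$ in a round $t$ in which the rank is still $r$. Then $\{g\in V_t:g(z_n)\ne h(z_n)\}$ has rank $r$ and is contained in $W_n$, so $n$ is critical. The expected number of clean abstentions at rank $r$ is thus at most $(b-1)(1+\ln T)$. Summing over $r$ and adding the mistakes proves the lemma.
\end{proof}

The next lemma is the usual lower bound for thresholds. It needs no injections.

\begin{lemma}\label{lem_loglower}
If $\Ldim(H)=\infty$, then $\Loss_T(H)\ge\frac19\ln T$.
\end{lemma}

\begin{proof}
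Let $\theta,u_1,\ldots,u_T$ be independent and uniform in $(0,1]$. Consider first a learner that sees $u_t$ and must predict $\mathbf 1[u_t\le\theta]$, with all rounds clean. Given the past, $\theta$ is uniform in one of the $t$ intervals cut out by $u_1,\ldots,u_{t-1}$. The expected length of that interval is the expected sum of the squares of the $t$ lengths, which is at least $1/t$. If $u_t$ falls in its middle third, both labels have probability at least $1/3$, so predicting and abstaining each cost at least $1/3$. The expected loss is at least $\sum_{t\le T}1/(9t)$.

Now take $a_1,\ldots,a_n$ and $h_1,\ldots,h_n$ as above. Use the target $h_{\lceil n\theta\rceil}$ and the instances $a_{\lceil nu_t\rceil}$. The labels are the same as before, unless $\lceil nu_t\rceil=\lceil n\theta\rceil$ for some $t$, which has probability at most $T/n$. So $\Loss_T(H)\ge\frac19\ln T-T^2/n$ for every $n$.
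\end{proof}

For $q=1$, the adversary in the next proof is essentially that of Edelman and Goel \cite{EG}. Lower bounds that trade mistakes against abstentions appear, for particular classes, in \cite{YB}.

\begin{lemma}\label{lem_lower}
Suppose that, for every width and depth, $H$ jointly realizes $q$ trees of that width and depth. Let $T\ge q$.
\begin{enumerate}
\item $\Loss_T(H)\ge\sqrt{qT}/24$.
\item Let $q\le N\le T/5$. A learner that has at most $N$ expected clean abstentions against every adversary makes at least $qT/(240N)$ expected mistakes against some adversary.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\beta$ and $k$ be positive integers with $kq\beta\le T$. Take $q$ jointly realized trees of width $b=6\beta$ and depth $k$. Choose independent uniform branches $\theta^1,\ldots,\theta^q$, and a target that follows all of them.

The stream begins with $k$ blocks of $q\beta$ rounds each. In each round of block $j$, draw an independent uniform pair $(c,i)\in[q]\times[b]$, and present the instance at the node $(\theta^c_1,\ldots,\theta^c_{j-1},i)$ of tree $c$. Before the game starts, choose $J\in[k]$ uniformly and independently, and let $D$ be the distribution of an instance of block $J$. The rounds of that block are clean. All other rounds, including any that remain after the last block, are injected. The stream is independent of $J$, so an abstention in any of the blocks is charged with probability $1/k$.

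We may help the learner by telling it the pair $(c,i)$ in each round, and the first $j-1$ entries of all branches at the start of block $j$. A label in block $j$ then reveals exactly whether $\theta^c_j=i$. Call a round of block $j$ with pair $(c,i)$ \emph{open} if none of
\[
(c,i),\qquad(c,i+1),\qquad(c,\theta^c_j)
\]
has appeared earlier in the block, where $b+1$ is read as $1$. A round is open with probability at least $1-3q\beta/(qb)=1/2$, and the learner can tell whether it is open.

In an open round, given what the learner knows, $\theta^c_j$ is uniform over a subset of $[b]$ that contains $i$ and $i+1$. So any prediction is wrong with probability at least $1/b$. Let $m$ and $a$ be the expected numbers of mistakes and of clean abstentions. Summing over the rounds,
\[
6\beta m+ka\ge kq\beta/2.
\]
For part 1, take $\beta=k=\lfloor\sqrt{T/q}\rfloor$. Then $m+a\ge qk/12\ge\sqrt{qT}/24$. For part 2, take $\beta=\lceil4N/q\rceil$, so that $4N\le q\beta\le5N$, and take $k=\lfloor T/(q\beta)\rfloor\ge T/(10N)$. Since $a\le q\beta/4$, we get $m\ge kq/24\ge qT/(240N)$.
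\end{proof}

Part 2 shows that Theorem \ref{thm_upper} also gives the right trade-off between the two kinds of error. Let $H$ be tame and in case 3, and allow $N$ expected clean abstentions, where $\max\{20d,2\Gamma\}\le N\le T/5$. With $\lambda=20d/N$, our learner stays within this allowance and makes at most $320dT/N$ mistakes. The optimal number of mistakes is therefore $\Theta(T/N)$.

\subsection{The optimal rate for halfspaces}

\begin{theorem}\label{thm_halfspaces}
For $p\ge2$ and $T\ge p+1$,
\[
\frac{\sqrt{pT}}{48}\le\Loss_T(H_p)\le26\sqrt{(p+1)T}+O(p^3\log^3T).
\]
In particular, $\Loss_T(H_p)=\Theta(\sqrt{pT})$ for $T\ge p^6$, with universal constants.
\end{theorem}

\begin{proof}
The upper bound is Claim \ref{claim_halfspaces}. For the lower bound, we first show that half-planes realize trees of every width $b$ and every depth.

For $\alpha\in\R^2$, let $h_\alpha(s,s')=\mathbf 1[\alpha_1s+\alpha_2-s'\ge0]$. Let $O$ be a nonempty open set of parameters, and pick $\alpha\in O$. For $\eta>0$ and $i,j\in[b]$, put
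\[
x_i=(i,\ \alpha_1i+\alpha_2-\eta i^2),\qquad
\alpha^{(j)}=\alpha+\eta\,(-2j,\ j^2-\tfrac12).
\]
The affine function with parameter $\alpha^{(j)}$ takes the value $\eta((i-j)^2-\frac12)$ at $x_i$. This is negative for $i=j$ and positive otherwise. For small $\eta$, all the $\alpha^{(j)}$ lie in $O$. So for each $j$ there is a nonempty open set $O_j\subseteq O$ of parameters that label $x_j$ by $0$ and every other $x_i$ by $1$. Use the examples $(x_i,1)$ as the first level of the tree, and repeat the construction inside each $O_j$.

Now let $q=\lfloor(p+1)/3\rfloor\ge p/4$. Take $3q$ affinely independent points in $\R^p$ and split them into triples, which span $q$ planes. Any $q$ affine functions, one on each plane, extend to a single affine function on $\R^p$. Hence trees built in the $q$ planes are jointly realized by $H_p$, and Lemma \ref{lem_lower} gives the lower bound.
\end{proof}

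Theorem \ref{thm_halfspaces} may seem to conflict with a theorem of Blum, Hanneke, Qian and Shao \cite{BHQS}, by which half-planes cannot be learned at all against an attacker who adds correctly labeled examples. Their attacker, however, sees the test instance before choosing what to add, and their learner may not abstain. Here the injections come before the next clean instance is drawn. To defeat our learner, the adversary would need regions $R(M,B)$ that have large probability and yet miss almost all the old clean instances. Tameness serves only to rule out such regions, through \eqref{eq_uniform}.

This also marks the limit of the classification. For a class of finite VC dimension that falls under case 3 of Theorem \ref{thm_three} and is contained in no tame class, we have proved only the lower bound.

\begin{thebibliography}{99}

\bibitem{GHMS}
S. Goel, S. Hanneke, S. Moran, and A. Shetty.
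Adversarial resilience in sequential prediction via abstention.
In \emph{Advances in Neural Information Processing Systems 36}, pages 8027--8047, 2023.

\bibitem{BD}
S. Ben-David.
2 notes on classes with Vapnik-Chervonenkis dimension 1.
arXiv:1507.05307, 2015.

\bibitem{VC}
V. N. Vapnik and A. Ya. Chervonenkis.
On the uniform convergence of relative frequencies of events to their probabilities.
\emph{Theory of Probability and its Applications}, 16(2):264--280, 1971.

\bibitem{EG}
E. Edelman and S. Goel.
Reliable abstention under adversarial injections: Tight lower bounds and new upper bounds.
arXiv:2602.20111, 2026.

\bibitem{YB}
J. Yu and M. Blanchard.
Distribution-free sequential prediction with abstentions.
arXiv:2602.17918, 2026.

\bibitem{Laskowski}
M. C. Laskowski.
Vapnik-Chervonenkis classes of definable sets.
\emph{Journal of the London Mathematical Society}, 45(2):377--384, 1992.

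\bibitem{Wilkie}
A. J. Wilkie.
Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function.
\emph{Journal of the American Mathematical Society}, 9(4):1051--1094, 1996.

\bibitem{Pajor}
A. Pajor.
\emph{Sous-espaces $\ell_1^n$ des espaces de Banach}.
Hermann, 1985.

\bibitem{AST}
M. Anthony and J. Shawe-Taylor.
A result of Vapnik with applications.
\emph{Discrete Applied Mathematics}, 47(3):207--217, 1993.

\bibitem{OM}
A. Bj\"orner, M. Las Vergnas, B. Sturmfels, N. White, and G. M. Ziegler.
\emph{Oriented Matroids}.
Cambridge University Press, second edition, 1999.

\bibitem{GJ}
P. W. Goldberg and M. R. Jerrum.
Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers.
\emph{Machine Learning}, 18:131--148, 1995.

\bibitem{Littlestone}
N. Littlestone.
Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm.
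\emph{Machine Learning}, 2:285--318, 1988.

\bibitem{ALMM}
N. Alon, R. Livni, M. Malliaris, and S. Moran.
Private PAC learning implies finite Littlestone dimension.
In \emph{ACM Symposium on Theory of Computing}, 2019.

\bibitem{HY}
S. Hanneke and L. Yang.
Minimax analysis of active learning.
\emph{Journal of Machine Learning Research}, 16:3487--3602, 2015.

\bibitem{HKMV}
S. Hanneke, A. Karbasi, S. Moran, and G. Velegkas.
Universal rates for active learning.
In \emph{Advances in Neural Information Processing Systems 37}, 2024.

\bibitem{WHGS}
C. Wu, M. Heidari, A. Grama, and W. Szpankowski.
Expected worst case regret via stochastic sequential covering.
\emph{Transactions on Machine Learning Research}, 2023.

\bibitem{BHQS}
A. Blum, S. Hanneke, J. Qian, and H. Shao.
Robust learning under clean-label attack.
In \emph{Conference on Learning Theory}, pages 591--634, 2021.

\end{thebibliography}

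\end{document}
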